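# A Short Proof of the Sharp Estimate of Hidden Units for Feed-Forward Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kowalczyk showed that, to implement every dichotomy of $N$ points in general position in $\mathbf R^n$, a network with adjustable threshold hidden units needs only a fraction $1/n+O(1/N)$ of the hidden units needed when these are fixed, and that this fraction cannot be improved. We give a short self-contained proof with the exact counts, $\lceil (N-1)/n\rceil$ against $N$. The network is given by one formula and verified by one identity, and the hyperplanes it uses need not avoid any point. Short proofs of the accompanying results on approximation and on counting dichotomies are included.

## 1 Introduction

To compare networks with fixed hidden units (*FHU-networks*) and networks with variable hidden units (*VHU-networks*) as classifiers, one needs three things: (i) a lower bound for fixed units, (ii) a construction with variable units, and (iii) a domain on which that construction is optimal. Together they form the main theorem of Kowalczyk [7, Theorem 4]. There, (i) is proved by an induction over sign vectors of a convex set of functions, while (ii) and (iii) are quoted from Sakurai [11].

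We prove all three from elementary linear algebra. Parts (i) and (iii) have classical proofs of a few lines, which we reproduce. The simplification concerns (ii). We take one neuron that is right on enough points, cover its errors by arbitrary hyperplanes, and add two neurons for each hyperplane. Such a pair can never push the output in the wrong direction. Hence the pairs are chosen independently of each other, and it does not matter what else the hyperplanes contain.

The theorems are numbered as in [7]. Section 4 compares the argument with earlier ones. The Appendix applies the same lemma to the counting theorem outlined in [7].

## 2 Statement of the main results

Let $X\subset\mathbf R^n$ have $N\ge1$ points, and give $\mathbf R^X$ the inner product $\langle f,g\rangle=\sum_{x\in X}f(x)g(x)$. A network is a family of functions $F_{\mathbf w}\in\mathbf R^X$ indexed by weights $\mathbf w\in\mathbf R^k$. There are two kinds:

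- an FHU-network has the form $F_{\mathbf w}=\sum_{i=1}^k w_i\phi_i$, with fixed $\phi_i\in\mathbf R^X$;
- a VHU-network has the form $F_{\mathbf w}=\sum_{i=1}^{k'}w'_i\psi_{\mathbf w'',i}$, where $\mathbf w=(\mathbf w',\mathbf w'')$.

Put $\theta(t)=1$ for $t\ge0$ and $\theta(t)=0$ for $t<0$. A *threshold neuron* on $X$ is a function $x\mapsto2\theta(a(x))-1$ with $a$ affine. Using the values $\pm1$ instead of $0,1$ only changes weights and biases in the next layer. We do not count the constant unit that supplies the biases of a threshold network. Counting it would change the ratio below by $1/N$. A network is *layered* if its output depends on the input only through the first hidden layer.

### 2.1 Function approximation

**Theorem 1** *Let $k<N$, and let $\mathbf w\mapsto F_{\mathbf w}$ be continuously differentiable, or merely Lipschitz on bounded sets. Then, for Lebesgue almost every $f\in\mathbf R^X$, the convergence $F_{\mathbf w(i)}\to f$ forces $\|\mathbf w(i)\|\to\infty$.*

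**Theorem 2** *Suppose that the units $\psi_{\mathbf w'',i}$ take their values in a fixed finite set. If every function in some non-empty open set $\mathcal U\subset\mathbf R^X$ is a limit of functions $F_{\mathbf w}$, then $k'\ge N$.*

Since $N$ linearly independent fixed units compute every function on $X$, variable units save nothing in these two settings (in the first, as long as the weights stay bounded). Neither theorem is used in the proof of the main result.

### 2.2 Implementation of dichotomy

A *dichotomy* is a function $y:X\to\{-1,1\}$. A network *implements* it if $yF_{\mathbf w}>0$ on $X$ for some $\mathbf w$.

**Proposition 3** *An FHU-network implements all dichotomies of $X$ exactly when its units span $\mathbf R^X$. The least number of units in such a network is therefore $N$.*

As noted in [7], this also follows from Cover [4] and is equivalent to a result of Dudley [5, Theorem 7.2]. We use Dudley's orthogonality argument.

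The set $X$ is in *general position* if each of its subsets of at most $n+1$ points is affinely independent. For $N>n$ this is the condition of [7] that no hyperplane contains $n+1$ points of $X$. For $N\le n$ the latter condition is vacuous, and these finitely many values of $N$ do not affect the asymptotic statement.

**Theorem 4** *Let $h=\lceil (N-1)/n\rceil$.*

*(a) If $X$ is in general position, a network with one hidden layer of $h$ threshold neurons implements every dichotomy of $X$. Every FHU-network that does so has at least $N$ units, and $|h/N-1/n|\le1/N$.*

*(b) For every $N$, even or odd, there is an $X$ in general position with a dichotomy that no layered network implements if its first hidden layer consists of fewer than $h$ threshold neurons.*

The order of magnitude $N/n$ is due to Baum [2], and the exact count to Sakurai [11]. Tightness is understood for layered networks, which include the one-hidden-layer networks of [11]. Direct links from input to output change the count [12].

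## 3 Proofs

### 3.1 Proof of Theorem 1

We use the standard covering argument in place of Sard's theorem. Fix an integer $M\ge1$, and let $L$ be a Lipschitz constant of $\mathbf w\mapsto F_{\mathbf w}$ on $[-M,M]^k$ in the maximum norms. Let $E_M$ be the closure of the image of this cube.

Cut the cube into $q^k$ equal cubes. The image of each lies in a closed cube of side $2LM/q$. The union of the latter is closed, so it contains $E_M$. Thus $E_M$ has measure at most $q^k(2LM/q)^N$, which tends to $0$ as $q\to\infty$.

If $F_{\mathbf w(i)}\to f$ and $\|\mathbf w(i)\|\not\to\infty$, then a subsequence of the weights is bounded, so $f$ lies in the null set $\bigcup_M E_M$. Q.E.D.

### 3.2 Proof of Theorem 2

As in [7], we observe that only finitely many tuples $(\psi_{\mathbf w'',1},\dots,\psi_{\mathbf w'',k'})$ of functions on $X$ occur. Suppose $k'<N$, and choose for each tuple a vector $c\ne0$ orthogonal to its members. The product of the linear forms $f\mapsto\langle c,f\rangle$ is a non-zero polynomial. It vanishes at every $F_{\mathbf w}$, hence by continuity on the open set $\mathcal U$, which is impossible. Q.E.D.

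### 3.3 Proof of Proposition 3

If the units span $\mathbf R^X$, the network computes $y$ itself. Otherwise some $c\ne0$ is orthogonal to every $F_{\mathbf w}$. Choose $y$ with $c=|c|\,y$. If $yF_{\mathbf w}>0$ on $X$, then $\langle c,F_{\mathbf w}\rangle=\langle |c|,yF_{\mathbf w}\rangle>0$, a contradiction. Q.E.D.

### 3.4 Proof of Theorem 4

Fix a dichotomy $y$. For an affine function $\ell\not\equiv0$ on $\mathbf R^n$, let $T_\ell$ be the sign of $\ell$ with ties broken in favour of $y$:

$$
T_\ell(x)=\begin{cases}\operatorname{sgn}\ell(x),&\ell(x)\ne0,\\ y(x),&\ell(x)=0,\end{cases}\qquad x\in X.
$$

Directly from the definition,

$$
y\,(T_\ell+T_{-\ell})=2\cdot\mathbf 1_{\{\ell=0\}}. \tag{1}
$$

**Lemma 5** *If $X$ is in general position, then $T_\ell$ is a threshold neuron.*

**Proof.** The zeros of $\ell$ in $X$ are at most $n$ affinely independent points, so some affine $g$ equals $y$ on them. Since $X$ is finite, $T_\ell=\operatorname{sgn}(g+t\ell)$ on $X$ for large $t$. Q.E.D.

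**Part (a).** Write $h=2m+r$ with $r\in\{0,1\}$, so that $N\le 2mn+rn+1$. Take $\ell_0\equiv1$ if $r=0$, and any $\ell_0\not\equiv 0$ vanishing at $\min(n,N)$ points of $X$ if $r=1$. Then $\ell_0$ is non-zero at no more than $2mn+1$ points of $X$. The neurons $T_{\ell_0}$ and $T_{-\ell_0}$ differ from $y$ only at these points, and never both at the same point. After changing the sign of $\ell_0$ if necessary, $T_{\ell_0}$ therefore has at most $mn$ errors.

Any $n$ or fewer points lie on a hyperplane, so we can cover the errors by $m$ hyperplanes $\{\ell_j=0\}$. Put

$$
F=T_{\ell_0}+\sum_{j=1}^m\bigl(T_{\ell_j}+T_{-\ell_j}\bigr). \tag{2}
$$

By (1),

$$
yF=y\,T_{\ell_0}+2\sum_{j=1}^m\mathbf 1_{\{\ell_j=0\}}\ \ge\ 1\quad\text{on }X,
$$

because wherever the first term is $-1$, some indicator is $1$. The network (2) has $2m+r=h$ neurons, since for $r=0$ its first term is a constant bias.

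The claim about FHU-networks is Proposition 3, and $|h-N/n|\le1$ gives the ratio.

**Part (b).** We use the moment curve, an idea that [7] credits to Sakurai. The points $x_i=(i,i^2,\dots,i^n)$, $1\le i\le N$, are in general position by Vandermonde's determinant.

A threshold neuron takes at $x_i$ the value $2\theta(p(i))-1$, where $p$ is a polynomial of degree at most $n$. Adding a small positive constant to $p$ preserves these values and makes every $p(i)$ non-zero. Each change of value from $x_i$ to $x_{i+1}$ then gives a root of $p$ in $(i,i+1)$, so a neuron changes value at most $n$ times.

To implement $y(x_i)=(-1)^i$, a layered network needs some first-layer neuron to change value at each of the $N-1$ steps. It therefore has at least $(N-1)/n$ such neurons. Q.E.D.

## 4 Discussion of results

The shortest earlier construction known to us is Baum's [2], as presented in [3, Proposition 3]. It divides the smaller class into groups of $n$ points, passes through each group a hyperplane that misses all other points, and encloses that hyperplane in a thin slab made of two neurons. Two further arguments are needed to obtain Theorem 4(a) in this way, and (2) removes both.

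- *An incomplete group.* A hyperplane through fewer than $n$ points may contain points of the other class, so a slab requires a hyperplane chosen to avoid them. By (1), any extra point on one of our hyperplanes is pushed towards its own label.
- *An odd number of neurons.* Slabs use neurons in pairs. For a balanced dichotomy of $3n+1$ points they use four neurons where three suffice. In (2) the odd neuron, the bias and the correcting pairs are all instances of $T_\ell$, and one halving step serves both parities.

The proof also shows that all output weights can be taken equal to $1$. General position enters the construction only once, in Lemma 5.

The ingredients have precedents. Covering a minority by hyperplanes is Baum's idea. The perturbation in Lemma 5 is of the kind used by Cover [4], and labels are interpolated along a hyperplane, for ReLU networks, in [3, Proposition 4]. Pairs of voters that cancel outside a small set come from the theory of committees, begun by Ablow and Kaylor [1]; see [9, Section 4.1]. The closest earlier work, as we recall it, is the committee algorithm of Khachai [6, 10], which starts from one good voter and adds such pairs step by step. For odd $h$, formula (2) should be regarded as a non-iterative form of that algorithm.

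Our claim is accordingly limited to a shorter complete route to the sharp theorem from known ingredients. If a bounded number of extra neurons is acceptable, the slab argument is of comparable length. We have not been able to compare our proof line by line with the original texts of [2, 6, 10, 11].

## 5 Appendix: The Function-Counting Theorem

The next result is outlined in [7] and developed in [8]. The key step of the outline is to construct a suitable curve through perturbed points. Lemma 5 makes that step unnecessary.

**Theorem 6** *Draw $N$ points independently from a continuous density on $\mathbf R^n$, and let $h\ge1$. With positive probability, layered networks whose first hidden layer consists of $h$ threshold neurons implement exactly*

$$
2\sum_{i=0}^{nh}\binom{N-1}{i} \tag{3}
$$

*dichotomies of these points. One hidden layer, with its $nh$ input weights and adjustable biases, suffices for all of them.*

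**Proof.** Call a tuple $(x_1,\dots,x_N)$ *regular* if its threshold neurons are exactly the sign sequences with at most $n$ changes. The tuple $X$ in the proof of Theorem 4(b) is regular. One inclusion was shown there. For the other, use $p(t)=\pm\prod_i(t-i-\tfrac12)$, with one factor for each prescribed change.

All tuples close enough to $X$ are regular. The sequences just realised persist, as they are given by finitely many strict inequalities. Suppose that other sequences occur on tuples arbitrarily close to $X$. Then one fixed $y$ with more than $n$ changes occurs on tuples converging to $X$. Normalise the coefficient vectors of the corresponding affine functions to length $1$, and pass to a convergent subsequence. The limit $\ell\not\equiv0$ satisfies $y\ell\ge0$ on $X$. Hence $y=T_\ell$ is a threshold neuron on $X$ by Lemma 5, a contradiction.

Regularity is invariant under translation and scaling, so $X$ can be moved into an open ball on which the density is positive. Regular tuples therefore occur with positive probability.

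On a regular tuple, an implemented dichotomy has at most $nh$ changes, since each requires a change in some first-layer neuron. Conversely, let $y$ have at most $nh$ changes. Choose indices $1=a_0\le\dots\le a_h=N$ such that $y$ has at most $n$ changes in each range $[a_{j-1},a_j]$. Let $u_j$ equal $y$ on this range and continue with its end values on either side. Each $u_j$ is a threshold neuron. The sum $\sum_j u_j$ has the same consecutive differences as $y$, so it equals $y$ up to a bias.

Finally, (3) is the number of sign sequences of length $N$ with at most $nh$ changes. Q.E.D.
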